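# Approximating the Constructive Margin of Victory for Weighted Tournament Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constructive margin of victory (MoV) measures how much weight must be reversed in a weighted tournament to turn a given loser into a winner. Döring and Peters proved that this problem is NP-complete for Split Cycle and for the weighted Uncovered Set when the number $n$ of comparisons per pair is part of the input. We strengthen both results. For Split Cycle, the problem is equivalent to Directed Steiner Tree under reductions that preserve approximation ratios up to a factor $1+\varepsilon$. The hardness direction holds for every refinement of Split Cycle. For fixed $n$, the Split Cycle problem is NP-complete as soon as $n\ge2$. On tournaments induced by $n$ rankings, it is polynomial for $n\le3$ and NP-complete for each $n\ge4$. For these hard fixed-$n$ cases, and for the weighted Uncovered Set with $n$ in the input, the approximation threshold is $\ln k$ unless P = NP, where $k$ counts the alternatives that eliminate the given loser. Finally, we determine the worst-case constructive MoV of the weighted Uncovered Set up to a constant factor, and asymptotically for every fixed $n$.

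## 1 Introduction

Many collective decisions rest on pairwise comparisons. In a league, every two teams meet a fixed number of times, and in an election, every voter compares every two candidates. The results form a *weighted tournament*, from which a *tournament solution* selects the winners. An alternative that is not selected may ask how many comparisons it was away from winning.

The *margin of victory* (MoV) answers this question. It was introduced for unweighted tournaments by Brill et al. [3] and extended to weighted tournaments by Döring and Peters [9]. Among the problems classified in [9], two are NP-complete: the MoV of a non-winner under Split Cycle (SC), and under the weighted Uncovered Set (wUC).

This classification leaves room for efficient algorithms. An estimate of the MoV is often sufficient. Moreover, both reductions in [9] use an unbounded number of comparisons per pair, whereas a league with home and away matches has two. We determine how much approximation and a small number of comparisons help, and find that the two problems behave very differently.

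### 1.1 Our Results

Let $m$ be the number of alternatives and $n$ the number of comparisons per pair. Let $k$ be the number of *blockers* of the given non-winner, that is, the alternatives that defeat it (for SC) or cover it (for wUC).

Our main result, in Sections 3.1 and 3.2, is that constructive MoV for SC is equivalent to Directed Steiner Tree (DST). The reduction to DST is exact and uses $k$ terminals. The reduction from DST loses a factor $1+\varepsilon$. It works for every refinement of SC, including Ranked Pairs, Beat Path, River and Stable Voting, whose MoV was left open in [9]. Known results on DST then give an $O(\log^2k/\log\log k)$-approximation for SC in quasi-polynomial time. Under the hypotheses stated in Section 2.3, this ratio is optimal, and no polylogarithmic ratio is achievable in polynomial time.

In Section 3.3 we classify the SC problem for every fixed $n$, both for arbitrary tournaments and for those induced by voters. In Section 3.4 we reduce the wUC problem exactly to $m$ instances of Weighted Set Cover.

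In Section 4 we consider the only bound of [9] that is not claimed there to be tight. For fixed $n$, we show that a wUC non-winner needs $(1+o(1))\log_\lambda m$ reversals in the worst case, where $\lambda>1$ solves $\lambda^n=\lambda^{n-1}+1$.

Table 1 gives an overview. "Threshold $\ln k$" means that, for every fixed $\varepsilon>0$, ratio $(1+\varepsilon)(1+\ln k)$ is achievable in polynomial time, while ratio $(1-\varepsilon)\ln k$ is not unless P = NP.

| Constructive MoV | Döring and Peters [9] | This paper |
|---|---|---|
| SC, $n$ in the input | NP-complete | equivalent to DST (Thms. 3.4, 3.6) |
| Refinements of SC, $n$ in the input | open | DST-hard (Thm. 3.6) |
| SC, fixed $n\ge2$ | – | NP-complete, threshold $\ln k$ (Thms. 3.8, 3.9) |
| SC, fixed number $n\ge4$ of voters | – | NP-complete, threshold $\ln k$ (Thms. 3.8, 3.9) |
| SC, at most three voters | – | P (Thm. 3.10) |
| wUC, $n$ in the input | NP-complete | threshold $\ln k$ (Thm. 3.12) |
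| wUC, largest absolute value | $\le\lceil\frac{n+1}2\rceil\log_2m$ | $\Theta\big(n+\frac{n\log m}{\log(n+1)}\big)$ (Thm. 4.1) |

*Table 1: Earlier and new results.*

### 1.2 Related Work

The closest work is [9], whose model we adopt. Its hardness proofs make every element of a covering instance a blocker. We reuse this idea in Theorem 3.9, and the hardness part of Theorem 3.12 reanalyses a construction from [9]. For unweighted tournaments, Brill et al. [3] relate the uncovered set problem to dominating sets in tournaments. Our Section 4 extends the greedy and probabilistic arguments for such dominating sets that go back to Erdős [12].

Changing individual comparisons is also known as *microbribery* [14]. Elkind and Faliszewski [11] study its approximability for Copeland and Maximin. Parkes and Xia [18] study bribery of entire ballots under Beat Path and Ranked Pairs. Contet et al. [6] prove NP-completeness of a different question about wUC, that of finding a smallest set of comparisons that certifies a win.

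The plans of Section 3.1 resemble priority Steiner trees, and making one copy of each vertex per priority is a known way to reduce such problems to DST [19]. Realizing forests of stars with few voters is a technique we take from Bachmeier et al. [2].

## 2 Preliminaries

An *$n$-weighted tournament* $T=(V,w)$ has $m=|V|$ alternatives and non-negative integer weights with $w(x,y)+w(y,x)=n$ for all $x\ne y$. It is *induced by $n$ voters* if there are $n$ linear orders of which exactly $w(x,y)$ rank $x$ above $y$. Throughout, $h=\lfloor n/2\rfloor$ and $c^+=\max\{c,0\}$.

We say that $x$ *dominates* $y$ if $w(x,y)>h$. These pairs form the *margin graph*. A *path* is a sequence of distinct alternatives, and its *strength* is the smallest weight of an edge on it.

### 2.1 Weighted Tournament Solutions

- An alternative $y$ *defeats* $x$ if $y$ dominates $x$ and no $x$-$y$-path has strength at least $w(y,x)$. Equivalently, $(y,x)$ is an edge of the margin graph that is not a weakest edge of any of its cycles. *Split Cycle* selects the undefeated alternatives [16].
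- A solution $S$ is a *refinement* of SC if $\emptyset\ne S(T)\subseteq\mathrm{SC}(T)$ for all $T$. Examples are SC itself, Ranked Pairs, Beat Path, River and Stable Voting (see [9, 16]).
- An alternative $y$ *covers* $x$ if $y$ dominates $x$ and $w(y,z)\ge w(x,z)$ for all $z\notin\{x,y\}$. The *weighted Uncovered Set* consists of the alternatives that are not covered.

### 2.2 Margin of Victory

Let $d\notin S(T)$. A *weighted constructive reversal set* (wCRS) for $d$ changes $T$ into an $n$-weighted tournament $T'=(V,w')$ with $d\in S(T')$. Its *size* is $\sum_{x\ne y}(w'(x,y)-w(x,y))^+$. As in [9], $T'$ need not be induced by voters, even if $T$ is.

We write $\mu_S=-\mathrm{MoV}_S(d,T)$ for the minimum size. An *$\alpha$-approximation* returns a wCRS of size at most $\alpha\mu_S$. The decision problem asks whether $\mu_S$ is at most a given number. We denote the set of blockers of $d$ by $K$, so that $k=|K|$. For refinements of SC, the blockers are those of SC.

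### 2.3 Covering Problems

For Weighted Set Cover on $\kappa$ elements, the greedy algorithm has ratio $1+\ln\kappa$ [5], and dynamic programming over subsets finds an optimum in time $2^\kappa\cdot\mathrm{poly}$. For every $\varepsilon>0$, ratio $(1-\varepsilon)\ln\kappa$ is NP-hard to achieve, even with unit weights [8].

A DST instance consists of a digraph with non-negative edge costs, a root, and $\kappa$ terminals reachable from the root. A *Steiner tree* is an arborescence from the root that contains all terminals, and we seek a cheapest one. We use the following facts.

- **(D1)** DST can be solved in time $3^\kappa\cdot\mathrm{poly}$ [10, 13]. It has a polynomial-time $O(\kappa^\varepsilon)$-approximation for every fixed $\varepsilon>0$ [4], and a randomized quasi-polynomial-time $O(\log^2\kappa/\log\log\kappa)$-approximation [15].
- **(D2)** If the Projection Games Conjecture holds and $\mathrm{NP}\not\subseteq\bigcap_{0<\delta<1}\mathrm{ZPTIME}(2^{N^\delta})$, no quasi-polynomial-time algorithm for DST has ratio $o(\log^2\kappa/\log\log\kappa)$ [15, Theorem 1.2].
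- **(D3)** Almost-ETH states that, for every $\delta>0$, 3-SAT on $N$ variables has no $2^{O(N^{1-\delta})}$-time algorithm. Under Almost-ETH, no deterministic polynomial-time algorithm for DST has a ratio polylogarithmic in the input size [1, Theorem 1].

## 3 Computing the Margin of Victory

### 3.1 Split Cycle

To make $d$ a winner, we can weaken the edges entering $d$ and strengthen paths leaving $d$. We first show that the strengthened edges can be taken to form a tree.

**Definition 3.1.** A *plan* gives every $v\ne d$ a parent $p(v)$ and a level $\ell(v)\in\{h,\dots,n\}$. The edges $(p(v),v)$ must form a spanning arborescence rooted at $d$, and $\ell(v)\le\ell(p(v))$ must hold, where $\ell(d)=n$. The *price* of the plan is $\sum_{v\ne d}\pi(p(v),v,\ell(v))$, where

$$
\pi(u,v,t)=\begin{cases}(w(v,d)-h)^+&\text{if }t=h,\\ (t-w(d,v))^+&\text{if }t>h,\ u=d,\\ (t-w(u,v))^++(w(v,d)-t)^+&\text{if }t>h,\ u\ne d.\end{cases}
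$$

In the second case, $t-w(d,v)=w(v,d)-(n-t)\ge w(v,d)-t$. Hence in all cases
$$(w(v,d)-t)^+\le\pi(u,v,t)\le n.\tag{1}$$

Every tournament $T'=(V,w')$ has a *strongest-path plan*. Its level $\ell(v)$ is the larger of $h$ and the maximum strength of a $d$-$v$-path in $T'$. Alternatives of level $h$ get parent $d$. The others get their parent in a tree of strongest paths from $d$, as computed by the bottleneck version of Dijkstra's algorithm [7]. Thus $w'(p(v),v)\ge\ell(v)$ whenever $\ell(v)>h$. Moreover, $v$ defeats $d$ in $T'$ if and only if $w'(v,d)>\ell(v)$.

Let $\Lambda$ consist of $h$, $h+1$, $n$ and all weights of $T$ that exceed $h$. Then $|\Lambda|=O(m^2)$.

**Lemma 3.2.** *A plan of price $C$ yields a wCRS of size $C$ in polynomial time. Some plan with all levels in $\Lambda$ has price $\mu_{\mathrm{SC}}$.*

*Proof.* **Plan to wCRS.** For each $v\ne d$, perform the following operations.

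1. If $\ell(v)>h$, raise $w(p(v),v)$ to $\ell(v)$ if it is smaller.
2. If $\ell(v)=h$ or $p(v)\ne d$, lower $w(v,d)$ to $\ell(v)$ if it is larger.

No unordered pair is treated twice, so the size equals the price. Afterwards, $w'(v,d)\le\ell(v)$ for all $v$. When operation 2 is skipped, this follows from $w'(v,d)\le n-\ell(v)\le h$. If $v$ dominates $d$ in $T'$, then $\ell(v)>h$, and the tree path to $v$ has strength at least $\ell(v)\ge w'(v,d)$. Hence $d$ wins.

**wCRS to plan.** Let $T'$ result from a minimum wCRS, and take its strongest-path plan. Since $d$ wins, $w'(v,d)\le\ell(v)$ for all $v$. Thus $T'$ changes every pair by at least as much as operations 1 and 2 do, and the plan has price at most $\mu_{\mathrm{SC}}$.

**Restricting the levels.** Among the cheapest plans, choose one with the fewest distinct levels outside $\Lambda$. Suppose $t$ is such a level. Let $t^-<t<t^+$ be its neighbours in $\Lambda\cup\ell(V)$, and note that $t^->h$. Moving all alternatives of level $t$ to a common level in $[t^-,t^+]$ gives a plan again. Its price is an affine function of the new level, because no weight lies strictly between $t^-$ and $t^+$. One endpoint is therefore at least as cheap as $t$, contradicting our choice. ∎

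We now encode plans as Steiner trees. For use in Theorem 3.10, we allow a *discount*: integers $b(v)$ with $0\le b(v)\le\pi(u,v,t)$ for all $u$ and $t$.

The network $N_b$ has the root $(d,n)$, a *copy* $(v,t)$ for every $v\ne d$ and $t\in\Lambda$, and a terminal $\tau_y$ for every $y\in K$. Its edges are

- $(u,s)\to(v,t)$ of cost $\pi(u,v,t)-b(v)$, whenever $v\notin\{u,d\}$ and $s\ge t$, and
- $(y,t)\to\tau_y$ of cost $0$, for $y\in K$ and $t\in\Lambda$.

**Lemma 3.3.** *The optimum of $N_b$ is $\mu_{\mathrm{SC}}-\sum_vb(v)$. A Steiner tree of cost $C$ yields a wCRS of size at most $C+\sum_vb(v)$ in polynomial time.*

*Proof.* **Plan to Steiner tree.** Given a plan with levels in $\Lambda$, take the edges $(p(v),\ell(p(v)))\to(v,\ell(v))$ and $(y,\ell(y))\to\tau_y$. Their cost is the price minus $\sum_vb(v)$.

**Steiner tree to plan.** Let $F$ be a Steiner tree, and let $(p_0,\ell_0)$ be the strongest-path plan of $T$ itself. By the definition of $\pi$ and by (1),
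$$\pi(p_0(v),v,\ell_0(v))=(w(v,d)-\ell_0(v))^+.\tag{2}$$
This value is zero for $v\notin K$.

Call $v\ne d$ *lifted* if $F$ contains a copy of $v$ of level greater than $\ell_0(v)$. In that case, let $\ell(v)$ be the highest level of such a copy. Let $(u,s)$ be the parent of $(v,\ell(v))$ in $F$, and set $p(v)=u$. Every other alternative keeps its parent and level from $(p_0,\ell_0)$.

For lifted $v$ we have $\ell(p(v))\ge s\ge\ell(v)$. For the others we have $\ell(p(v))\ge\ell_0(p(v))\ge\ell(v)$. On a cycle of the parent relation, all these inequalities would be equalities. If the cycle contained a non-lifted alternative, its parent would be non-lifted too, so the whole cycle would be a cycle of $p_0$. If all its alternatives were lifted, their highest copies would form a cycle in $F$. Both are impossible, so $(p,\ell)$ is a plan.

It remains to bound $\pi(p(v),v,\ell(v))-b(v)$ for each $v$.

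- If $v$ is lifted, this is the cost of an edge of $F$ entering a copy of $v$.
- If $v$ is not lifted but has a copy $(v,t)$ in $F$, then $t\le\ell_0(v)$. By (1) and (2), the quantity is at most the cost of the edge entering that copy.
- If $v$ has no copy in $F$, then $v\notin K$, and the quantity is zero.

Different alternatives are charged to different edges. Lemma 3.2 completes the proof. ∎

The network has $O(m^3)$ nodes. Taking $b=0$ and applying (D1) gives the first half of the equivalence.

**Theorem 3.4.** *Constructive MoV for SC reduces in polynomial time to DST with $k$ terminals, even if the weights are written in binary. The reduction preserves the optimum and every approximation ratio. In particular, the problem has*

1. *an exact algorithm running in time $3^k\cdot\mathrm{poly}$,*
2. *a polynomial-time $O(k^\varepsilon)$-approximation for every fixed $\varepsilon>0$, and*
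3. *a randomized quasi-polynomial-time $O(\log^2k/\log\log k)$-approximation.*

### 3.2 Hardness for Split Cycle and Its Refinements

For the converse, we first normalize DST by standard layering and rounding. Call an instance *simple* if its graph is acyclic and has no parallel edges, all costs are one, no edge enters the root, and no edge leaves a terminal. Instances with optimum zero can be solved by graph search, so we disregard them.

**Lemma 3.5.** *Fix a rational $\varepsilon\in(0,1]$. From a DST instance with $\kappa$ terminals, one can compute in polynomial time a simple instance with $\kappa$ terminals, together with a Steiner tree $F_0$ of it that has $O(\kappa^2/\varepsilon)$ edges. An $\alpha$-approximate solution of the simple instance yields a $(1+\varepsilon)\alpha$-approximate solution of the original one.*

*Proof.* Let $r$ be the root, OPT the optimum, and $\Delta$ the largest distance from $r$ to a terminal. Then $0<\Delta\le\mathrm{OPT}\le\kappa\Delta$.

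Create a root $(r,0)$ and nodes $(v,i)$ for $1\le i\le2\kappa$. Add an edge $(u,i)\to(v,i+1)$ of cost $\mathrm{dist}(u,v)$ whenever this distance is at most $\kappa\Delta$. For each old terminal $x$, add a new terminal $x^*$ with zero-cost edges from all nodes $(x,i)$.

In an optimal tree whose leaves are terminals, suppress every node that has one child and is neither the root nor a terminal. At most $2\kappa$ edges remain. Placing each node in the layer given by its depth yields a solution of the layered instance with at most $3\kappa$ edges and cost at most OPT.

Now let $\delta=\varepsilon\Delta/(3\kappa)$, and replace each edge of cost $c$ by a path of $\lfloor c/\delta\rfloor+1$ unit edges. The result is simple and has polynomial size. Its optimum is at most $\mathrm{OPT}/\delta+3\kappa\le(1+\varepsilon)\mathrm{OPT}/\delta$. Conversely, a solution with $j$ edges expands to an original solution of cost at most $\delta j$. The routes $(r,0)\to(x,1)\to x^*$ form a tree $F_0$ with at most $\kappa(3\kappa/\varepsilon+2)$ edges. ∎

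To treat all refinements at once, we build a tournament with two properties. Making $d$ *an* SC winner requires paying for a Steiner tree, and paying slightly more makes $d$ *the only* SC winner.

**Theorem 3.6.** *Let $S$ be a refinement of SC and fix $\varepsilon\in(0,1]$. From a DST instance with $\kappa$ terminals, one can compute in polynomial time a tournament induced by polynomially many voters and a non-winner $d$ with $\kappa\le k=O(\kappa^3/\varepsilon)$ blockers. Every $\alpha$-approximate wCRS for $d$ under $S$ yields a $(1+\varepsilon)\alpha$-approximate Steiner tree in polynomial time.*

*Proof.* Let $G$ and $F_0$ be given by Lemma 3.5. Let $M$ be the number of edges of $F_0$, and let $\mathrm{opt}$ be the optimum of $G$. Let $B$ be a positive integer and $H=BM+2$.

**Construction.** The alternatives are the nodes of $G$, auxiliary alternatives $z_1,\dots,z_M$, and *replicas* $x_1,\dots,x_M$ of every terminal $x$. The alternative $d$ is the root of $G$. We specify the *lead* $g(u,v)=w(u,v)-n/2$ on the following *listed* edges.

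| Edges | Lead |
|---|---|
| edges of $G$ | $H-2$ |
| $(z_M,v)$ for all nodes $v\ne d$ of $G$ | $H-1$ |
| edges of the path $(d,z_1,\dots,z_M)$ | $H$ |
| $(x_i,d)$ | $H+B$ |
| $(x,x_i)$ | $H+B+1$ |

Reverse edges have the opposite lead, and all remaining pairs are tied.

Following McGarvey [17], we realize each unit of lead on a listed edge $(u,v)$ by two voters. One ranks $u\succ v$ at the top, the other ranks $u\succ v$ at the bottom, and they order the other alternatives oppositely. This determines $n$.

Only the replicas dominate $d$. They all defeat $d$, since no edge leaving $d$ has lead above $H$. Hence $d\notin S(T)$ and $k=\kappa M$.

**Steiner tree to wCRS.** Given a Steiner tree $F$ of $G$, raise the lead of its edges to $H+B+1$. This costs $B+3$ per edge. We claim that every alternative other than $d$ is now defeated.

- The margin graph without $d$ is acyclic, so every cycle contains an edge $(x_i,d)$ of lead $H+B$. Hence every edge of lead $H+B+1$ is a defeat. This eliminates all replicas and all nodes of $F$ except $d$.
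- A node $v$ of $G$ outside $F$ is not a terminal, so its outgoing edges in the margin graph have lead $H-2$. Thus $z_M$ defeats $v$.
- Every cycle through $z_i$ leaves $z_M$ by an edge of lead $H-1$. Thus the edge of lead $H$ entering $z_i$ is a defeat.

Therefore $\emptyset\ne S(T')\subseteq\mathrm{SC}(T')\subseteq\{d\}$, and $\mu_S\le(B+3)\,\mathrm{opt}$.

**wCRS to Steiner tree.** Given a wCRS of size $C$, we find a Steiner tree with at most $C/B$ edges. If $C\ge BM$, we return $F_0$. So assume $C<BM$, and let $g'$ denote the leads in $T'$. Every unlisted edge has lead at most $C<H$ in $T'$.

For $j\in\{H+1,\dots,H+B\}$, let $X_j$ be the set of listed edges $e$ for which exactly one of $g(e)$ and $g'(e)$ is at least $j$. An edge $e$ lies in at most $|g'(e)-g(e)|$ of these sets. We can thus choose $j$ with
$$|X_j|\le C/B<M.$$

Consider a terminal $x$. Some replica satisfies $(x_i,d)\notin X_j$, and so $g'(x_i,d)\ge j$. Since $d\in S(T')\subseteq\mathrm{SC}(T')$, there is a $d$-$x_i$-path whose edges all have lead at least $j$ in $T'$.

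This path consists of listed edges, so it ends with $(x,x_i)$ and visits no other replica. All its edges up to $x$ had lead at most $H$ in $T$, and therefore lie in $X_j$. It visits no auxiliary alternative, since otherwise all $M$ edges of $(d,z_1,\dots,z_M)$ would lie in $X_j$. Hence the edges of $G$ in $X_j$ connect $d$ to every terminal.

**Approximation ratio.** We have shown
$$B\cdot\mathrm{opt}\le\mu_S\le(B+3)\cdot\mathrm{opt},\tag{3}$$
and that an $\alpha$-approximate wCRS yields a $(1+3/B)\alpha$-approximate Steiner tree of $G$. With $B=\lceil3/\varepsilon\rceil$, the total loss is at most $(1+\varepsilon)^2$. Rescaling $\varepsilon$ proves the theorem. ∎

**Corollary 3.7.** *For every refinement $S$ of SC, including SC itself, the following hold even on tournaments induced by polynomially many voters.*

1. *Computing $\mu_S$ is NP-hard.*
2. *Under the hypotheses of (D2), no quasi-polynomial-time algorithm has ratio $o(\log^2k/\log\log k)$.*
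3. *Under Almost-ETH, no deterministic polynomial-time algorithm has a ratio polylogarithmic in $nm$.*

*Proof.* Simple DST instances encode Set Cover, with edges from the root to the sets and from the sets to their elements. Apply the construction to such an instance, with any Steiner tree as $F_0$ and with $B=3M+1$. Then (3) gives $\mathrm{opt}=\lfloor\mu_S/B\rfloor$, which proves the first claim. The others follow from Theorem 3.6, (D2) and (D3). ∎

### 3.3 Split Cycle with Few Comparisons

If $n$ is fixed, every node of the network is close to the root. This makes a logarithmic ratio possible in polynomial time.

**Theorem 3.8.** *For fixed $n$ and $\varepsilon>0$, constructive MoV for SC has a polynomial-time $(1+\varepsilon)(1+\ln k)$-approximation.*

*Proof.* By (1), the edge costs of $N_0$ are integers in $[0,n]$, and every node has distance at most $n$ from the root. Let $c=\lceil n/\varepsilon\rceil$.

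**Algorithm.** For every set $P$ of at most $2c+2n$ edges of positive cost, form the set of terminals reachable from the root through $P$ and the zero-cost edges. Give this set the cost of $P$ as its weight. Run the greedy algorithm on the resulting Weighted Set Cover instance. Extract a Steiner tree from the chosen edges and the zero-cost edges, and apply Lemma 3.3.

**Correctness.** It suffices to exhibit a cover of weight at most $(1+\varepsilon)\mu_{\mathrm{SC}}$. We split an optimal Steiner tree in the standard way. While the remaining tree costs at least $c$, choose a deepest node whose subtree costs at least $c$. Each branch at this node costs less than $c+n$. Remove branches one by one until their total cost is at least $c$. They form a piece of cost less than $2c+n$.

At most $\mu_{\mathrm{SC}}/c$ pieces are removed. Connect each of them to the root at cost at most $n$. The final remainder already contains the root and costs less than $c$. Each resulting part has at most $2c+2n$ edges of positive cost, and their total cost is at most $(1+n/c)\mu_{\mathrm{SC}}$.

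**Polynomial runtime.** There are $m^{O(c+n)}$ sets $P$. ∎

The leading constant is optimal, already for two comparisons per pair.

**Theorem 3.9.** *Fix $n\ge2$ and $\varepsilon\in(0,1)$. Constructive MoV for SC on $n$-weighted tournaments is NP-complete, and NP-hard to approximate within $(1-\varepsilon)\ln k$. If $n\ge4$, both statements hold on tournaments induced by $n$ voters.*

*Proof.* Take a feasible Set Cover instance with universe $U$ and optimum $\mathrm{opt}$.

**Construction.** The alternatives are $d$, an alternative $z$, the sets $A$, the *incidences* $A_e$ for $e\in A$, and the elements $e$. The *marked* edges are
$$(d,z),\qquad(A,A_e),\qquad(A_e,e),\qquad(e,d).$$
Start with weight $h$ on every ordered pair. Add one on each marked edge and subtract one on its reverse. If $n$ is odd, fix a linear order $\rhd$ that lists $z$, the sets, the incidences, the elements and $d$ in this order, and add one to $w(x,y)$ whenever $x\rhd y$.

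Let $\theta=n-h+1$. Every marked edge has weight $\theta$, except that $w(d,z)=\theta-1$ for odd $n$. Every unmarked edge has weight at most $\theta-1$, and $w(z,x)=\theta-1$ for all $x\notin\{d,z\}$.

Marked edges lead from $d$ only to $z$, so every element defeats $d$. For even $n$, nothing else dominates $d$. For odd $n$, every set or incidence $x$ dominates $d$ with weight $\theta-1$, but the path $(d,z,x)$ has the same strength. Thus $K=U$.

**Set cover to wCRS.** Raise $w(d,z)$ to $\theta$, and raise $w(z,A)$ to $\theta$ for every set $A$ of an optimal cover. Now $d$ reaches each element with strength $\theta$, and no path $(d,z,x)$ has been weakened. Hence $\mu_{\mathrm{SC}}\le\mathrm{opt}+1$.

**wCRS to set cover.** Fix an element $e$. If $w'(e,d)<\theta$, then the weight of $(d,e)$ was increased. Otherwise, $T'$ contains a $d$-$e$-path of strength at least $\theta$. This path has a last unmarked edge, whose weight was increased. In both cases, an increased edge enters $e$, an incidence $A_e$, or a set $A\ni e$.

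For each increased edge entering $A$ or $A_e$, choose $A$. For each increased edge entering an element, choose any set containing that element. This gives a cover that is no larger than the wCRS.

**Hardness.** We have $\mathrm{opt}\le\mu_{\mathrm{SC}}\le\mathrm{opt}+1$. If we start from two disjoint copies of an instance, then one copy has a cover of size $j$ if and only if $\mu_{\mathrm{SC}}\le2j+1$. Membership in NP holds because SC winners can be computed in polynomial time.

For approximation, instances with $\mathrm{opt}<1/\varepsilon$ can be solved by enumeration. On all other instances, ratio $(1-\varepsilon)\ln k$ would give ratio $(1-\varepsilon^2)\ln|U|$ for Set Cover, which is NP-hard.

**Realization by voters.** Let $n\ge4$. Split the marked edges into the classes $\{(A,A_e)\}\cup\{(e,d)\}$ and $\{(A_e,e)\}\cup\{(d,z)\}$. Each class is a vertex-disjoint union of stars, each directed entirely towards or entirely away from its centre. We count isolated alternatives as stars.

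For each class we use two voters. The first ranks the stars one after another, placing each centre above or below its leaves as the edges require. The second reverses the order of the stars and the order of the leaves within each star. These two voters agree exactly on the edges of the class. Adding $h-2$ pairs of opposite rankings, and $\rhd$ if $n$ is odd, induces $T$. ∎

For $n=1$, a single reversal always suffices: let $d$ beat the first alternative of a Hamiltonian path of the margin graph on $V\setminus\{d\}$. The remaining cases are two and three voters, where transitivity helps.

**Theorem 3.10.** *On tournaments induced by at most three voters, a minimum wCRS for an SC non-winner can be computed in polynomial time.*

*Proof.* The unanimity relation $w(x,y)=n$ is a strict partial order. Let $Q$ be the set of alternatives $y$ with $w(y,d)=n$ and $w(u,y)<n$ for all $u\ne y$. By transitivity, every other $y$ with $w(y,d)=n$ satisfies $w(x,y)=n$ for some $x\in Q$.

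**Claim 1: $\pi(u,y,t)\ge1$ for all $y\in Q$ and all $u,t$.** For $t<n$, this follows from (1). For $t=n$, the price is $n-w(u,y)\ge1$.

**Claim 2: $\mu_{\mathrm{SC}}\le|Q|+4$.** Since $n\le3$, any two members of $Q$ are joined in some direction by an edge of weight $n-1$. Every tournament has a Hamiltonian path, so if $Q\ne\emptyset$, there is a path through all of $Q$ that consists of such edges. Raise these edges, and the edge from $d$ to the start of the path, to weight $n$. This costs $|Q|-1+n\le|Q|+2$. Now $d$ reaches, with strength $n$, every alternative that beats it unanimously.

For $n\le2$, nothing else dominates $d$. For $n=3$, the current margin graph on $V\setminus\{d\}$ has a Hamiltonian path. Raise the edge from $d$ to its start to weight two if it is smaller. This costs at most two and weakens no path from $d$. Afterwards, $d$ reaches every alternative with strength at least two, so $d$ wins.

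**Algorithm.** By Claim 1, the indicator function $b$ of $Q$ is a discount. By Claim 2 and Lemma 3.3, the optimum of $N_b$ is at most four. Its costs are non-negative integers. We therefore find an optimal Steiner tree by trying every set of at most four edges of positive cost together with all zero-cost edges. Lemma 3.3 turns it into a minimum wCRS. ∎

### 3.4 Weighted Uncovered Set

Let $W=V\setminus\{d\}$. In this subsection and in Section 4, we set $w(y,y)=w'(y,y)=n-h-1$. With this convention, $y\in W$ fails to cover $d$ if and only if it has a *witness*, that is, some $z\in W$ with $w(d,z)>w(y,z)$. The choice $z=y$ expresses that $y$ does not dominate $d$.

Reversals inside $W$ interact, since lowering $w(y,z)$ raises $w(z,y)$. We show that almost all of them can be moved to the edges leaving $d$.

A *target* is an integer vector $a=(a_z)_{z\in W}$ with $w(d,z)\le a_z\le n$. Define
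$$Y(a)=\{y\in W: w(y,z)\ge a_z\text{ for all }z\in W\},\qquad \mathrm{val}(a)=\sum_{z\in W}(a_z-w(d,z))+|Y(a)|.$$
Note that $Y(a)\subseteq K$. A target is *admissible* if $Y(a)=\emptyset$ or some entry equals $n$.

**Lemma 3.11.** *An admissible target $a$ yields a wCRS of size $\mathrm{val}(a)$. A wCRS of size $C$ yields an admissible target of value at most $C$. Both conversions take polynomial time.*

*Proof.* **Target to wCRS.** Set $w'(d,z)=a_z$ for all $z$. Every $y\notin Y(a)$ now has a witness. If $Y(a)\ne\emptyset$, choose $z^*$ with $a_{z^*}=n$. Every $y\in Y(a)$ has $w(y,z^*)=n$, and lowering this weight by one makes $z^*$ a witness for $y$. Inside $W$, only edges leaving $z^*$ have gained weight, and $z^*$ is its own witness.

**wCRS to target.** Define
$$\hat a_z=\max\{w(d,z),w'(d,z)\}+\sum_{y\in W}(w(y,z)-w'(y,z))^+,\qquad a_z=\min\{\hat a_z,n\}.$$
Then $\sum_z(\hat a_z-w(d,z))\le C$.

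Assign to each $y\in Y(a)$ one of its witnesses $z$ in $T'$. The summand of $y$ in $\hat a_z$ is at least $w(y,z)-w'(d,z)+1$. Hence $\hat a_z>w(y,z)\ge a_z$, which forces $a_z=n=w(y,z)$. In particular, $a$ is admissible.

If $j\ge1$ alternatives are assigned to $z$, then
$$\hat a_z\ge w'(d,z)+j\,(n-w'(d,z)+1)\ge n+j.$$
Thus $|Y(a)|\le\sum_z(\hat a_z-a_z)$, and so $\mathrm{val}(a)\le C$. ∎

**Theorem 3.12.** *Constructive MoV for wUC has a polynomial-time $(1+\ln k)$-approximation and an exact algorithm running in time $2^k\cdot\mathrm{poly}$. If $n$ is part of the input, ratio $(1-\varepsilon)\ln k$ is NP-hard to achieve for every $\varepsilon>0$.*

*Proof.* **Algorithm.** We define a Weighted Set Cover instance $I$ on $K$. For each $z\in W$ and each *threshold* $t\le n$ of the form $w(y,z)+1$ with $y\in K$, it contains the set $\{y'\in K:w(y',z)<t\}$, of weight $t-w(d,z)$.

For each $z^*\in W$, we also define an instance $I_{z^*}$. It arises from $I$ by deleting all elements $y$ with $w(y,z^*)<n$, adding all singletons with weight one, and charging a fixed cost $n-w(d,z^*)$.

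We solve these $m$ instances, greedily or exactly, and keep the cheapest result.

**Correctness.** Given a cover, let $a_z$ be the largest threshold chosen for $z$, or $w(d,z)$ if there is none. In $I_{z^*}$, also set $a_{z^*}=n$. This target is admissible, and its value is at most the total cost of the cover.

Conversely, given an admissible target, choose for each $z$ the largest threshold not exceeding $a_z$, if there is one. These sets cover $K\setminus Y(a)$. If $Y(a)=\emptyset$, they solve $I$. Otherwise some $a_{z^*}$ equals $n$, and we solve $I_{z^*}$ by omitting the set of $z^*$ and adding the singletons of $Y(a)$. In both cases the total cost is at most $\mathrm{val}(a)$. By Lemma 3.11, the smallest of the $m$ optima is $\mu_{\mathrm{wUC}}$.

**Hardness.** We show that the reduction of [9, Section 3.3] preserves ratios. For a feasible Set Cover instance with $r\ge2$ elements, it uses $n=2r$ and the weights $w(d,A)=r+1$ and $w(e,d)=2r$. It sets $w(e,A)=r+1$ if $e\in A$, and $w(e,A)=2r$ otherwise. All other pairs are tied. The blockers are exactly the elements.

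A cover gives a wCRS of the same size, by raising $w(d,A)$ by one for each of its sets.

Conversely, consider an admissible target of value less than $r$. An entry equal to $n$ contributes at least $r-1$ to the value, so $Y(a)=\emptyset$. Also, $a_e\le r-1$ for every element $e$. Each element $e$ therefore has a set $A$ with $a_A>w(e,A)$, which means $e\in A$ and $a_A\ge r+2$. These sets form a cover of size at most $\mathrm{val}(a)$. If the value is at least $r$, any cover with at most $r$ sets will do. ∎

## 4 Bounds on the Margin of Victory

For $m\ge2$, let $f(n,m)$ be the largest value of $\mu_{\mathrm{wUC}}$ over all non-winners of $n$-weighted tournaments with $m$ alternatives. Döring and Peters [9] give the bound $f(n,m)\le\lceil\frac{n+1}2\rceil\log_2m$. Their strategy repeatedly spends about $n/2$ to halve the number of blockers. We show that an asymptotically optimal strategy spends either $1$ or up to $n$ in each step.

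Let $\lambda>1$ solve $\lambda^n=\lambda^{n-1}+1$, and let $q=1/\lambda$. Then $q+q^n=1$.

**Theorem 4.1.** *For all $n\ge1$ and $m\ge2$,*
$$\max\Big\{\Big\lceil\frac n2\Big\rceil,\ \log_\lambda\frac{m}{24\,n\ln^2m}\Big\}\le f(n,m)\le n+\log_\lambda m.$$
*Consequently, $f(n,m)=(1+o(1))\log_\lambda m$ for fixed $n$ as $m\to\infty$, and $f(n,m)=\Theta\big(n+\frac{n\log m}{\log(n+1)}\big)$ uniformly in $n$ and $m$.*

*Proof.* **Upper bound.** Start with the target $a_z=w(d,z)$, for which $Y(a)=K$. While $Y=Y(a)$ is non-empty, let $s=|Y|$, and count the ordered pairs of distinct members of $Y$ that have weight $n$. Equally many pairs have weight $0$.

*Case 1: there are at least $q^ns^2$ such pairs.* Some $z\in Y$ has $w(y,z)=0$ for at least $q^ns$ alternatives $y\in Y$. In particular, $a_z=0$. Set $a_z=1$ and charge $1$. At most $(1-q^n)s=qs$ alternatives remain in $Y$.

*Case 2: there are fewer.* Some $z\in Y$ has $w(y,z)=n$ for fewer than $q^ns$ alternatives $y\in Y$. Set $a_z=n$ and charge $n$. Fewer than $q^ns$ alternatives remain in $Y$.

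If the total charge before the last step is $C$, then $1\le kq^C$, and so $C\le\log_\lambda k$. The final target is admissible and has value at most $n+\log_\lambda k$.

**First lower bound.** Let $w(d,z)=0$ for all $z\in W$, so that every alternative in $W$ covers $d$. Give all edges between distinct members of $W$ weight $h$ or $n-h$. A target whose entries are all below $n-h$ has $Y(a)=W$ and is not admissible. Hence $f(n,m)\ge n-h=\lceil n/2\rceil$.

**Second lower bound.** Let $L=\lfloor\log_\lambda(m/(24n\ln^2m))\rfloor$. We show $f(n,m)\ge L+1$, and may assume $L\ge1$. Then $m\ge24n\ln^2m$. Since $\lambda^n\ge2$, we have $L\le n\log_2m\le1.45\,n\ln m$. It follows that $L+1\le m/2$.

For $1\le t\le n$, define
$$p_t=\tfrac12\big(1+q^t-q^{n+1-t}\big).$$
These numbers lie in $(0,1)$, decrease in $t$, and satisfy $p_t+p_{n+1-t}=1$. Hence there is a random variable $X$ on $\{0,\dots,n\}$ with $\Pr[X\ge t]=p_t$, and $n-X$ has the same distribution as $X$. The convex function $t\mapsto q^t+q^{n+1-t}$ equals one at $t=1$ and at $t=n$. It is therefore at most one in between, which gives $p_t\ge q^t$.

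Again let $w(d,z)=0$ for all $z$. For each unordered pair in $W$, independently draw the weight of one direction according to $X$.

Fix a target with $\sum_za_z\le L$. At least $m-1-L\ge m/2$ alternatives $y$ have $a_y=0$. For these alternatives, the events $y\in Y(a)$ depend on disjoint sets of pairs and are thus independent. Each has probability at least
$$\prod_zq^{a_z}\ge q^L\ge\frac{24n\ln^2m}{m}.$$
The expected number of these events is therefore at least $12n\ln^2m$. By the Chernoff bound,
$$\Pr\big[\,|Y(a)|<6n\ln^2m\,\big]\le\exp(-1.5\,n\ln^2m).$$

There are at most $m^L\le\exp(1.45\,n\ln^2m)$ such targets. So in some tournament, all of them satisfy $|Y(a)|\ge6n\ln^2m>L$. In this tournament every target has value greater than $L$, and Lemma 3.11 gives $\mu_{\mathrm{wUC}}\ge L+1$.

**Asymptotics.** The claim for fixed $n$ is immediate. For the uniform claim, let $x=\ln\lambda\in(0,\ln2]$. Then $e^{-nx}=1-e^{-x}\in[x/2,x]$, so $n\le nx\,e^{nx}\le2n$. This gives $x=\Theta(\ln(n+1)/n)$.

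Since $\ln^2m\le3\sqrt m$, the second lower bound is at least $\frac12\log_\lambda m-O(n)$. Together with $f(n,m)\ge n/2$, this yields $f(n,m)=\Theta(n+\log_\lambda m)$. ∎

For $n\ge2$, the inequality of arithmetic and geometric means gives $q^{(n+1)/2}<\frac12$. Thus the leading constant $1/\log_2\lambda$ is strictly smaller than that of [9] for every $n\ge2$. For $n=2$, the number $\lambda$ is the golden ratio, and the worst case is about $1.44\log_2m$ instead of $2\log_2m$.

## 5 Conclusion

The two NP-complete problems of [9] differ in both respects that we studied. When $n$ is part of the input, the wUC problem has the approximation threshold of Set Cover, while the SC problem is as hard to approximate as Directed Steiner Tree. When $n\ge2$ is fixed, the SC problem stays NP-complete. The wUC problem can then be solved by enumeration in time $m^{O(\log m)}$, since its optimum is $O(\log m)$.

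Several questions remain. For proper refinements of SC we proved only hardness, and it is open whether they admit the approximation guarantees of Theorem 3.4. We also did not consider their destructive MoV. Finally, we do not know the best polynomial-time ratio for wUC with fixed $n$.
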